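\documentclass[a4paper]{article}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{a4wide,amsmath,amsthm,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\GO}{\mathcal{O}}
\newcommand{\SO}{\widetilde{\mathcal{O}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\quo}{\mathbin{\mathrm{quo}}}

\title{Updating the Kalman and Kronecker forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two deterministic algorithms that follow the structure of a linear
control system while its coefficients change. The first maintains all the
Kronecker invariants of an arbitrary $n\times n$ matrix pencil, singular or
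not, in $\SO(n^{3\omega/4})=\GO(n^{1.78})$ field operations per modified
entry, in the worst case. For a system with $n$ states and $\GO(n)$ inputs,
this includes the dimension of the controllable subspace, the uncontrollable
modes and the controllability indices. The second maintains the whole Kalman
form of such a system, with its change of basis, in $\SO(n^2)$ operations per
rank one update; it needs a field of cardinality $\Omega(n)$. Both start with
a preprocessing in $\SO(n^\omega)$.
\end{abstract}

\section{Introduction}

This report takes up the computation of the Kalman form where Pernet,
Rondepierre and Villard \cite{PRV} left it. For a system $(A,B)$ with $n$
states and $\GO(n)$ inputs, they adapt the algorithm of Keller-Gehrig
\cite{KG} and isolate the controllable part in $\GO(n^\omega\log n)$ field
operations. The Krylov bases of \cite[\S5.2]{NPV} reduce the factor $\log n$
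to $\log\log n$, so that little remains to be gained on a single system. But
systems often come in sequences. A link is added to a network, or an actuator
is moved, or a continuous piecewise affine system enters an adjacent cell,
which modifies $[A\ B]$ by a matrix of rank one.

We show that after the modification of one entry, the structure of the system
can be recovered in $\GO(n^{1.78})$ operations, which is less than the time to
read $A$. The result holds for the complete list of Kronecker invariants of any
matrix pencil. It therefore also covers observability, invariant zeros and
descriptor systems.

The closest earlier results are about one square matrix. Frandsen and Sankowski
\cite{FS} update its Frobenius form after a rank one modification in randomized
time $\GO(kn^2\log n)$, where $k$ is the number of invariant factors. When
$k=1$, Karczmarz and Sankowski \cite{KS} also maintain the change of basis in
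$\SO(n^2)$, and van den Brand, Karczmarz and Patel \cite{BKP} give a
subquadratic Monte Carlo algorithm for the characteristic polynomial under
entry updates. We do not aim at better bounds in that case. The pencil of a
control system is singular, and the difficulty lies in its minimal indices, for
which we know of no earlier dynamic algorithm. Baraga\~na and Roca \cite{BR}
describe which invariants can result from a rank one perturbation; our problem
is to compute those of a given perturbation.

Section \ref{sec:kron} defines the Kronecker form. Section \ref{sec:tools}
gathers the algorithms on polynomials that we need. Section \ref{sec:update}
contains the main result, theorem \ref{th:main}. It rests on a rank one update
of the Kronecker form in $\SO(n^{\omega/2})$, an exponent that cannot be
lowered without a faster algorithm for the rank of a matrix. In section
\ref{sec:kalman}, a state feedback is used to maintain the Kalman form itself
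in $\SO(n^2)$.

Throughout, $n\times n$ matrices over the field $K$ are multiplied in
$\GO(n^\omega)$ operations, and one can take $\omega<2.372$ \cite{ADV}. We count
arithmetic operations and zero tests in $K$, and $\SO$ hides powers of
$\log n$. Nothing is claimed about bit sizes or numerical stability. Products,
divisions, extended gcds, Taylor shifts and multipoint evaluations in degree
$d$ cost $\SO(d)$ \cite{GG}. We say that $K$ is \emph{large} if a list of
$c_0n$ distinct elements is available, for a suitable absolute constant $c_0$.
This is assumed in all the proofs; theorem \ref{th:main} also covers small
finite fields.

\section{The Kronecker form}\label{sec:kron}

Let $R=K[x]$ and let $R_d$ be the space of polynomials of degree at most $d$,
with $R_d=0$ for $d<0$. Setting $y=1$ identifies the forms of degree $d$ in
$(x,y)$ with $R_d$. Such a form is \emph{finite} if its coefficient in $x^d$ is
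nonzero.

A pencil $P=xE-F$ is a pair of linear maps $E,F:\X\to\Y$. Its size is
$\max(\dim\X,\dim\Y)$. A morphism of pencils is a pair of linear maps, one on
$\X$ and one on $\Y$, that commutes with $E$ and $F$. There are three kinds of
blocks.
\begin{itemize}
\item The \emph{left block} $L_d$, $d\ge0$, has $\X=R_{d-1}$ and $\Y=R_d$. The
map $E$ is the inclusion (on forms, the product by $y$) and $F$ is the product
by $x$.
\item The \emph{right block} $L_d^T$ is its transpose. Left and right blocks
are called \emph{singular}.
\item The \emph{regular block} $C_f$, for a nonzero form $f$ of degree $d$, is
obtained from $L_d$ by replacing $\Y$ with $R_d/Kf$.
\end{itemize}

\begin{defi}
A Kronecker form is a pencil
$$\Kr=\bigoplus_i L_{d_i}\ \oplus\ \bigoplus_i C_{f_i}\ \oplus\
\bigoplus_i L_{e_i}^T\qquad\text{with } f_{i+1}\mid f_i .$$
Its invariants are the minimal indices $d_i$, $e_i$ and the forms $f_i$, up to
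scalars.
\end{defi}

By Kronecker's theorem \cite[Ch.~XII]{Gan}, every pencil is isomorphic to a
Kronecker form, whose invariants are uniquely determined. A Kronecker form of
size $n$ is stored with $\GO(n)$ coefficients. The next three remarks will be
used constantly.

\paragraph{Modules.} If the $f_i$ are finite, we take them monic. The regular
part is then the module $M=\bigoplus R/(f_i)$, with $E=I$ and $F$ the product
by $x$, that is, a Frobenius matrix. If there is no right block,
$\X\subset\Y$ are subspaces of a module $R^\mu\oplus M$, defined by degree
bounds. Any $R$-linear map that respects these bounds is a morphism.

\paragraph{Change of variable.} Replacing $E$ with $E-\theta F$ in all pencils
does not change the morphisms. A Kronecker form remains one, once all forms are
rewritten in the variables $(x,y-\theta x)$. This is a Taylor shift in each
block, of total cost $\SO(n)$. A form $f$ becomes finite when
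$f(1,\theta)\ne0$. Hence any family of nonzero forms of total degree $\GO(n)$
can be made finite, $\theta$ being found by multipoint evaluation of their
product. This is the only use of a large field. The change of variable is
tacitly undone at the end of each proof.

\paragraph{Transposition.} Let $\Res(\rho)$ be the coefficient of $x^{-1}$ in
the expansion at infinity of $\rho\in K(x)$. The pairing
$\langle m,m'\rangle=\sum_i\Res(m_im_i'/f_i)$ on $M$ is nondegenerate and makes
the product by $x$ self-adjoint. Its matrix consists of triangular Hankel
blocks. Thus the transpose of a Kronecker form is a Kronecker form, up to an
isomorphism that is applied and inverted in $\SO(n)$.

\medskip
The transformations will be given by linear straight-line programs. A program
for a linear map yields one for its transpose, with the same length up to a
constant factor and $\GO(n)$ \cite[Ch.~13]{BCS}.

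\begin{defi}
For a Kronecker form of size $\GO(n)$, let
$$\nu=\min(\sqrt n,\ 1+\text{number of singular blocks}).$$
A computation is fast if it costs $\SO(n\nu^{\omega-2})$. A linear map is fast
if a linear program of this length is built for it within this cost.
\end{defi}

Fast thus means $\SO(n^{\omega/2})$ in general, and $\SO(n)$ when there are
$\GO(1)$ singular blocks.

\section{Algorithms on polynomials}\label{sec:tools}

\subsection{Quotient by a Krylov space}

For $a,b,f\in R_d$ with $f\neq0$, the largest divisor of $f$ coprime to $a$ is
$f/\gcd(a^d \bmod f,f)$ and is computed in $\SO(d)$. Within the same cost one
finds $h$ such that
\begin{equation}\label{eq:stab}
\gcd(a+hb,f)=\gcd(a,b,f).
\end{equation}
Indeed, after dividing $a,b,f$ by their gcd, take for $h$ the largest divisor
of $f$ coprime to $a$. Each prime factor of $f$ then divides exactly one of $a$
and $hb$. This is the operation \texttt{Stab} of \cite{Sto00}. We use it to
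bring an element of a module to a classical normal form, the one that displays
its Ulm sequence \cite{Kap}.

\begin{prop}\label{pr:quot}
Let $M=\bigoplus_{i=1}^k R/(f_i)$, with $f_{i+1}\mid f_i$, have dimension
$\GO(n)$. Let $a\in M$ have minimal polynomial $o$. In $\SO(n)$ operations one
computes $o$, a module $M'$ of the same shape, and programs of length $\SO(n)$
for a $K$-linear bijection
$$(\eta,\pi):M\to R_{\deg o-1}\oplus M'$$
and for its inverse. The map $\pi$ is $R$-linear with kernel $Ra$, and
$\eta(pa)=p$ when $\deg p<\deg o$.
\end{prop}

\begin{proof}
We first transform $a$ by automorphisms of $M$. Write $g_i=\gcd(a_i,f_i)$ and
$o_i=f_i/g_i$ for the current value of $a$.

For $i=1,\dots,k-1$, apply $m_{i+1}\leftarrow m_{i+1}+hm_i$ with $h$ given by
(\ref{eq:stab}). This ensures $g_{i+1}\mid g_i$. Next, for $i=k-1,\dots,1$,
apply $m_i\leftarrow m_i+h(f_i/f_{i+1})m_{i+1}$, so that $g_i$ becomes
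$\gcd(g_i,(f_i/f_{i+1})g_{i+1})$. This preserves $g_{i+1}\mid g_i$ and ensures
$o_{i+1}\mid o_i$. Finally (\ref{eq:stab}) provides a unit of $R/(f_i)$ of the
form $a_i/g_i+ho_i$. After dividing $m_i$ by it, $a=(g_1,\dots,g_k)$ and
$o=o_1$.

Put $o_{k+1}=1$, $f_i'=g_io_{i+1}$ and $M'=\bigoplus R/(f_i')$. Then
$f_{i+1}'\mid f_i'$ and $\dim M'=\dim M-\deg o$. Define
$$\pi(m)_i=m_i-(g_i/g_{i+1})\,m_{i+1}\bmod f_i'\quad(i<k),\qquad
\pi(m)_k=m_k\bmod f_k' .$$
This is well defined, because $f_i'\mid f_i$ and $(g_i/g_{i+1})f_{i+1}=f_i'$.
Back substitution gives a $K$-linear map $\sigma$ with $\pi\sigma=I$. Since
$\pi(a)=0$, comparing dimensions gives $\ker\pi=Ra$. Let
$\eta(m)=m_1\quo g_1$. The inverse of $(\eta,\pi)$ is
$(p,m')\mapsto\sigma(m')+(p-\eta\sigma(m'))a$.

Each step involving the indices $i$ and $i+1$ costs $\SO(\deg f_i)$. To
multiply an element of $M$ by a polynomial of degree $\GO(n)$, reduce the
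polynomial modulo $f_1$, then $f_2$, and so on. This costs $\SO(n)$ as well.
\end{proof}

The adjoint $\iota$ of $\pi$ is an $R$-linear isomorphism
\begin{equation}\label{eq:iota}
\iota:M'\to(Ra)^\perp=\Big\{m\in M:\ \sum_i a_im_i/f_i\in R\Big\},
\end{equation}
and the adjoint of $\sigma$ is a left inverse of it. Both are applied in
$\SO(n)$.

We also need partial fractions. Let the fractions $\rho_j$ have reduced
denominators $q_j$ of total degree $\GO(n)$. Let $\rho$ be a proper fraction
whose denominator divides their lcm. Then polynomials $h_j$ with
\begin{equation}\label{eq:pf}
\rho\equiv\sum_j h_j\rho_j \pmod R,\qquad \deg h_j<\deg q_j,
\end{equation}
are found in $\SO(n)$. Build a binary tree of lcms. Going down, split the
fraction at each node by a B\'ezout relation and drop the polynomial parts. At
the leaf $j$, divide modulo $q_j$ by the numerator of $\rho_j$.

\subsection{Relation bases}

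Let $q$ be monic of degree $\delta$, let $r_1,\dots,r_\mu\in R/(q)$, and let
$s\in\mathbb Z^\mu$ be a shift. The module of the relations
$\sum z_ir_i=0$ has a unique \emph{$s$-Popov basis}. It consists of the rows of
a $\mu\times\mu$ matrix $N$ such that:
\begin{itemize}
\item $N_{kk}$ is monic of degree $\delta_k$, and the other entries of column
$k$ have degree less than $\delta_k$;
\item $\deg N_{ki}+s_i\le\delta_k+s_k$, with strict inequality for $i>k$.
\end{itemize}
The sum of the $\delta_k$ is the dimension of the ideal of $R/(q)$ generated by
the $r_i$. So at most $\delta$ columns of $N$ differ from those of the
identity, and only these are stored. The predictable degree property
\cite[\S6.3]{Kai} reads
\begin{equation}\label{eq:pd}
\max_i\big(\deg (N^Tz)_i+s_i\big)=\max_k\big(\deg z_k+\delta_k+s_k\big).
\end{equation}

\begin{theo}[Neiger; Jeannerod, Neiger, Schost and Villard]\label{th:popov}
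For any shift, $N$ is computed deterministically in $\SO(\mu^{\omega-1}\delta)$
operations if $\mu\le\delta$ \cite{Nei}, and in $\SO(\mu\delta^{\omega-1})$
operations if $\mu>\delta$ \cite{JNSV}.
\end{theo}

The second algorithm is a variant of that of Keller-Gehrig, in which the shift
orders the iterates. We will always arrange that
\begin{equation}\label{eq:bal}
\mu(\delta+1)=\GO(n)\qquad\text{and}\qquad
\mu\le 1+\text{number of singular blocks}.
\end{equation}
Then $\min(\mu,\delta)=\GO(\nu)$ and the computation of $N$ is fast.

We must also multiply and divide by $N$ vectors whose degrees are very
unbalanced. For this we recall the high-order lifting of Storjohann
\cite{Sto03}. Let $V\in K[y]^{k\times k}$ have degree at most $h$, with $V(0)$
invertible. Then for a vector $v$, the series $V^{-1}v\bmod y^{kh}$ is computed
in $\SO(k^\omega h)$. After a precomputation on $V$, the algorithm is a linear
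program in $v$.

\begin{prop}\label{pr:div}
Assume (\ref{eq:bal}), and let $b_1,\dots,b_\mu\ge0$ have sum $\GO(n)$. Let $W$
be $N$ or $N^T$. There are fast maps that return $Wz$ from $z$, and $z$ from
$Wz$, for every $z\in R^\mu$ such that $\deg z_i\le b_i$ and
$\deg(Wz)_i\le b_i$ for all $i$.
\end{prop}

\begin{proof}
Write $N=U\operatorname{diag}(x^{\delta_k})$. The matrix $U$ is polynomial in
$y=1/x$, its constant term is $I$, and its column $k$ has degree at most
$\delta_k$. It suffices to pass from $v$ to $v'=Uv$ (or $U^Tv$) and back, when
the exponents of $x$ in $v_i$ and $v_i'$ lie in $[-\delta,b_i+\delta]$.

Cut the exponents into $\GO(\log n)$ windows: first $[-\delta,2\delta+2)$, then
$[e,2e)$ for $e=2^j(2\delta+2)$, $j\ge0$. An exponent at least $e$ only occurs
for indices in $J=\{i:b_i\ge e/2\}$, and $|J|e=\GO(n)$. The coefficients of
$v'$ in $[e,2e)$ depend only on those of $v$ in $[e,2e+\delta)$, through the
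principal submatrix $U_J$. They are given by a truncated product by $U_J$.
Conversely, once $v$ is known above the window, we subtract its contribution,
and a truncated product by $U_J^{-1}$ gives $v$ in the window. The first window
is treated likewise, with all the indices.

We are left with products by $U_J^{\pm1}$ modulo $y^\ell$, where
$\ell\ge\delta$ and $|J|\ell=\GO(n)$. The case of $U^T$ follows by transposing
the programs and reversing the order of the coefficients. Let
$k\le\min(\mu,\delta)$ be the number of nonconstant columns of $U_J$. If $k=0$,
then $U_J=I$. Otherwise, up to a permutation,
$$U_J=\begin{bmatrix}U_1&0\\U_2&I\end{bmatrix},\qquad U_1\text{ of size }k\times k.$$
Put $h=\lceil\ell/k\rceil$, and write the $j$th nonconstant column as
$\sum_t y^{th}U^{(j,t)}$ with $\deg U^{(j,t)}<h$. There are at most $2k$ such
pieces. The product of these columns by $(v_j)$ is
$\sum_{j,t}U^{(j,t)}v_{j,t}$, where $v_{j,t}=y^{th}v_j\bmod y^\ell$. Cut each
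$v_{j,t}$ into $k$ slices of length $h$. We obtain a product of a $|J|\times2k$
matrix by a $2k\times k$ matrix in degree $h$. Its cost is
$\SO(|J|k^{\omega-1}h)=\SO(nk^{\omega-2})$.

To solve a system with the matrix $U_1$, take the $v_{j,t}$ as unknowns and add
the equations $v_{j,t+1}=y^hv_{j,t}$. The new matrix is square, of order
between $k$ and $2k$ and of degree at most $h$. It is invertible at $y=0$.
High-order lifting solves this system in $\SO(k^\omega h)=\SO(nk^{\omega-2})$.
A product by $U_2$ completes the product by $U_J^{-1}$. Since $k=\GO(\nu)$, all
these maps are fast.
\end{proof}

\subsection{The initial Kronecker form}

The preprocessing is an assembly of three deterministic algorithms, each of
cost $\SO(n^\omega)$. They compute a minimal kernel basis of an $n\times n$
matrix of degree one \cite{ZLS}, its determinant when it is nonsingular
\cite{LNZ}, and the Frobenius form of a constant matrix together with a change
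of basis \cite{Sto01}.

\begin{prop}\label{pr:static}
For an $n\times n$ pencil $P$ over a large field, invertible matrices
$\alpha,\beta$ such that $\beta P\alpha$ is a Kronecker form are computed in
$\SO(n^\omega)$.
\end{prop}

\begin{proof}
A morphism $P\to L_d$ is the same thing as a row vector of degree at most $d$
in the left kernel of $xE-F$. A minimal basis of this kernel therefore gives a
morphism $P\to\bigoplus L_{d_i}$. In a Kronecker decomposition of $P$, the rows
$(1,x,\dots,x^{d_i})$ of the left blocks form one minimal basis, and it gives
the projection on these blocks. By the predictable degree property, any other
minimal basis differs from it by an automorphism of $\bigoplus L_{d_i}$. Our
morphism is thus onto, and its kernel $P_1$ is the sum of the regular and right
blocks. Dually, a minimal basis of the right kernel gives an isomorphism from
$\bigoplus L_{e_i}^T$ onto the sum of the right blocks.

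Gaussian elimination now makes $P$ block triangular, with diagonal blocks
$\bigoplus L_{e_i}^T$, a regular pencil, and $\bigoplus L_{d_i}$. Compute the
determinant of the regular pencil and make it finite by a change of variable.
Its matrix $E$ is then invertible, and we put $E^{-1}F$ in Frobenius form.

It remains to clear the off-diagonal blocks. Suppose that a subpencil $Q$ has
quotient $\bigoplus L_d$, that $E$ acts on $Q$ as a coordinate projection onto
$\Y_Q$, and that $F$ has $\GO(n)$ nonzero entries on $Q$. For each $L_d$ with
$d\ge1$, let $\xi_i$ be the basis vector above $x^i$. For $i=1,\dots,d-1$,
correct $\xi_i$ by an element of $\X_Q$ so that $E\xi_i=F\xi_{i-1}$. Then the
$\xi_i$, the $E\xi_i$ and $F\xi_{d-1}$ span a lift of $L_d$. A block $L_0$
needs no correction. This splits $Q$ off in $\GO(n)$ operations per vector.
Apply it first to $P_1^T$, with $Q$ its regular part, and then to $P$, with
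$Q=P_1$.
\end{proof}

\section{Update of the Kronecker form}\label{sec:update}

\subsection{Removing a row}

All updates will be reduced to one operation, the quotient of $\Y$ by a vector
$c$. In a basis that contains $c$, it removes a row of the pencil. The effect on
the singular blocks is described by a relation basis. The point is to choose
its modulus so that (\ref{eq:bal}) holds, however unbalanced the minimal
indices are.

\begin{theo}\label{th:row}
Let $\Kr$ be a Kronecker form of size $\GO(n)$ over a large field, and let
$c\in\Y$ be nonzero. A fast computation gives a Kronecker form
$\Kr'=\beta\Kr\alpha$, where $\alpha:\X'\to\X$ is a fast bijection and
$\beta:\Y\to\Y'$ is a fast surjection with kernel $Kc$. The number of singular
blocks changes by one.
\end{theo}

\begin{proof}[Proof when $c$ has a nonzero component in a left block]
Set aside the left blocks where $c$ vanishes. Let $p_i\in R_{d_i}$,
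$0\le i\le\mu$, be its components in the others, with $d_0$ minimal. Then
$(\mu+1)(d_0+1)=\GO(n)$. After a change of variable and a scaling of $c$, the
$f_i$ are finite and $p_0$ is monic of degree $d_0$. Let $t\in M$ be the
regular component of $c$.

\emph{The right blocks.} Let $\varphi\in R_{e-1}^*$ be the component of $c$ in a
block $L_e^T$. The formula
$$z\ \longmapsto\ \big(b\mapsto\varphi(zb\quo p_0)\big)$$
defines a morphism $L_{d_0}\to L_e^T$ that sends $p_0$ to $\varphi$. Its
matrices are Hankel matrices built on the numbers $\varphi(x^k\quo p_0)$,
$k<d_0+e$. Only the last $e$ of them can be nonzero, and they solve a triangular
Toeplitz system. The morphism is thus built and applied in $\SO(e)$. Subtracting
all these morphisms from the identity gives an automorphism of $\Kr$, fast in
both directions, that cancels the right components of $c$. We can now set the
right blocks aside.

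\emph{The new form.} Let $g=\gcd(p_0,\dots,p_\mu)$, $\gamma=\deg g$ and
$\bar p_i=p_i/g$. After reducing the $p_i$ modulo $p_0$, we obtain with
$\GO(\mu)$ operations in degree $d_0$ the polynomial $g$ and cofactors
$a_1,\dots,a_\mu$ of degree less than $d_0$ in a relation
$\sum_{i=0}^\mu a_i\bar p_i=1$. An exact division gives $a_0$. Put
$\lambda(z)=\sum_{i=0}^\mu a_iz_i$.

For $z\in R^{\mu+1}$ write $z_*=(z_1,\dots,z_\mu)$. Let $N$ be the
$(d_1,\dots,d_\mu)$-Popov basis of the relations between
$\bar p_1,\dots,\bar p_\mu$ modulo $\bar p_0$. Condition (\ref{eq:bal}) holds,
and $\sum\delta_k=d_0-\gamma$. Put $d_k'=d_k+\delta_k$ and
$$\kappa(z)=Nz_*-z_0\,(N\bar p_*/\bar p_0).$$
We have $\deg N_{ki}\le d_k'-d_i$, and the $k$th entry of $N\bar p_*/\bar p_0$
is a polynomial of degree at most $d_k'-d_0$. Hence $\kappa$ is a morphism
$\bigoplus_{i=0}^\mu L_{d_i}\to\bigoplus_{k=1}^\mu L_{d_k'}$. As $N$ is
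nonsingular and the $\bar p_i$ are coprime, its kernel in $R^{\mu+1}$ is
$R\bar p$.

Apply property \ref{pr:quot} to the element $(g,t)$ of $R/(gf_1)\oplus M$, with
$f_1=1$ if $M=0$. Since $(gf_1,0)=f_1\cdot(g,t)$, this gives an $R$-linear
surjection $\pi:R\oplus M\to M'$ with kernel $R(g,t)$. Each class has a unique
representative $(h,m)$ with $\deg h<\gamma$, so that $\dim M'=\gamma+\dim M$.
Let $\Kr'=\bigoplus L_{d_k'}\oplus M'$ and consider the morphism
$$\Psi(z,m)=\big(\kappa(z),\ \pi(\lambda(z),m)\big).$$
It is fast by property \ref{pr:div}. If $\Psi(z,m)=0$, then $z=h\bar p$ with
$(h,m)\in R(g,t)$. In $\Y$ we have $\deg h\le\gamma$, so the kernel is $Kc$. In
$\X$ we have $\deg h<\gamma$, so the kernel is zero. Moreover
$$\dim\X'=\sum_{k\ge1}d_k+(d_0-\gamma)+(\gamma+\dim M)=\dim\X,\qquad
\dim\Y'=\dim\X'+\mu=\dim\Y-1.$$
We can therefore take for $\beta$ the map $\Psi$ on $\Y$, and for $\alpha$ the
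inverse of $\Psi$ on $\X$.

\emph{The inverse.} Let $(z',m')=\Psi(z,m)$ be given, with $(z,m)\in\X$. The
vector $\zeta=\bar p_0z_*-z_0\bar p_*$ satisfies $N\zeta=\bar p_0z'$. Property
\ref{pr:div}, with $b_i=d_i+2d_0$, recovers it. Next,
$$\sum_{i\ge1}a_i\zeta_i=\bar p_0\lambda(z)-z_0 ,$$
which gives $\tilde z_0=z_0\bmod\bar p_0$. Put
$\tilde z_*=(\zeta+\tilde z_0\bar p_*)/\bar p_0$. Then $z=\tilde z+h\bar p$,
where $h=z_0\quo\bar p_0$ has degree less than $\gamma$, and
$$\pi(h,m)=m'-\pi(\lambda(\tilde z),0).$$
Take any preimage under $\pi$ of the right-hand side and reduce it by a
multiple of $(g,t)$. This gives $(h,m)$, hence $z$. Apart from the division by
$N$, these steps cost $\SO(n)$.
\end{proof}

\begin{proof}[Proof when $c$ vanishes in all left blocks]
Set the left blocks aside and transpose the rest. We get a Kronecker form $Q$
with left blocks $L_{d_j}$ and regular blocks only, and $c$ becomes a nonzero
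linear form on $\X_Q$. We need an isomorphism, fast in both directions, between
a Kronecker form and the subpencil $Q_c=(\ker c,\Y_Q)$. Transposing it back then
gives $\alpha$ and $\beta$.

\emph{Fractions.} Let $c_j\in R_{d_j-1}^*$ be the component of $c$ on
$L_{d_j}$. Let $q_j$ be a nonzero form of least degree $\ell_j$ such that $c_j$
vanishes on $q_jR_{d_j-1-\ell_j}$. Counting unknowns and equations gives
$\ell_j\le\lceil d_j/2\rceil$. Finding $q_j$ is a Pad\'e approximation, solved
in $\SO(d_j)$ by the extended Euclidean algorithm. Change the variable so that
all $q_j$ and $f_i$ are finite. Then
$R_{d_j-1}=R_{\ell_j-1}\oplus q_jR_{d_j-1-\ell_j}$, and therefore
$$c_j(z)=\Res(z\rho_j)$$
for a fraction $\rho_j$ with denominator $q_j$. This denominator is reduced,
because $\ell_j$ is minimal. On the regular part, $c=\langle t,\cdot\rangle$ for
some $t\in M$. The same formula thus holds on the $j$th regular block, with
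$\rho_j=t_j/f_j$ and $q_j$ its reduced denominator. We list all blocks together
and put $d_j=\infty$ for the regular ones.

Let $q^{(D)}$ be the lcm of the $q_j$ such that $d_j>D$. Its degree does not
increase with $D$. Find by bisection the least $D\ge0$ with
$\deg q^{(D)}\le D$. Since $c\neq0$, we have $1\le D=\GO(n)$, and
$\deg q^{(D-1)}\ge D$.

\emph{The small blocks.} Let $e=\lfloor D/4\rfloor$. We cancel $c$ on the blocks
with $d_j\le e$; there is nothing to do if $e=0$. The fraction
$\rho=(q^{(D-1)}\quo x^e)/q^{(D-1)}$ differs from $x^{-e}$ by a fraction of
degree less than $-D$. For $z\in R_{2e-1}$, the number $\Res(z\rho)$ is thus the
coefficient of $x^{e-1}$ in $z$. By (\ref{eq:pf}),
$$\rho\equiv\sum_{d_j\ge D}h_j\rho_j\pmod R,\qquad\deg h_j<\deg q_j .$$
For a left block in this sum, $2e+\ell_j-1\le d_j$. So $h:z\mapsto(h_jz)_j$ is a
morphism from $L_{2e}$ to the blocks with $d_j\ge D$, and $c(h(z))$ is the
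coefficient of $x^{e-1}$ in $z$.

For $d_j\le e$, write $c_j(z)$ as the coefficient of $x^{d_j-1}$ in $u_jz$, with
$u_j\in R_{d_j-1}$. The product by $x^{e-d_j}u_j$ is a morphism
$L_{d_j}\to L_{2e}$ of cost $\SO(d_j)$. Hence
$$z\ \longmapsto\ z-h\Big(\sum_{d_j\le e}x^{e-d_j}u_jz_j\Big)$$
is an automorphism of $Q$ of cost $\SO(n)$, whose inverse is obtained by
changing the sign. Composing $c$ with it cancels the components with $d_j\le e$
and leaves the others unchanged. Set these blocks aside. The remaining left
blocks $L_{d_1},\dots,L_{d_\mu}$ have $d_j>D/4$, so that $\mu D=\GO(n)$.

\emph{One denominator.} Let $q$ be the product of $q^{(D)}$ by the power of $x$
that brings its degree to $D$. Each remaining $c_j$ can be written
$z\mapsto\Res(zr_j/q)$ with $r_j\in R_{D-1}$, at a cost $\SO(D)$. If $d_j>D$,
this is because $q_j\mid q$. If $d_j\le D$, take for $r_j$ the polynomial part
of $q\sum_{k<d_j}c_j(x^k)x^{-k-1}$.

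The minimal polynomial $o$ of $t$ is the lcm of the regular $q_j$, so it divides
$q$. Put $\bar q=q/o$ and
$$w:M\to R/(q),\qquad w(m)=q\sum_j m_jt_j/f_j \bmod q.$$
This map is $R$-linear, it is applied in $\SO(n)$, and its values are multiples
of $\bar q$. By (\ref{eq:pf}) with $\rho=1/o$, we find $m_0\in M$ with
$w(m_0)=\bar q$ (take $m_0=0$ if $o=1$). By (\ref{eq:iota}), we have an
isomorphism $\iota:M'\to\ker w$.

For $(z,m)\in\Y_Q$, let $z_0\in R_{D-1}$ be the remainder of
$\sum_{j\ge1} r_jz_j+w(m)$ modulo $q$. On $\X_Q$, the number $c(z,m)$ is the
coefficient of $x^{D-1}$ in $z_0$. Put $d_0=D-1$ and $r_0=-1$. Appending $z_0$
then identifies $Q_c$ with the subpencil $Z$ of
$\bigoplus_{j=0}^\mu L_{d_j}\oplus M$ defined, in both spaces, by
$$\sum_{j=0}^\mu r_jz_j+w(m)\equiv0\pmod q .$$

\emph{The new form.} Let $N$ be the $(-d_0,\dots,-d_\mu)$-Popov basis of the
relations between $r_0,\dots,r_\mu$ modulo $\bar q$. Condition (\ref{eq:bal})
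holds for these $\mu+1$ residues. Put $d_k'=d_k-\delta_k$. By (\ref{eq:pd}), the
relations $z$ with $\deg z_j\le d_j$ are exactly the vectors $N^Tz'$ with
$\deg z_k'\le d_k'$. The same is true with all bounds lowered by one. For a
relation $z$, let $\lambda(z)=(\sum r_jz_j)/\bar q$. Then
$$(z',m')\ \longmapsto\ \big(N^Tz',\ \iota(m')-\lambda(N^Tz')\,m_0\big)$$
is a morphism $\bigoplus L_{d_k'}\oplus M'\to Z$. It is bijective: if
$(z,m)\in Z$, then $z$ is a relation and $m+\lambda(z)m_0\in\ker w$, which
determines $z'$ and $m'$. Both directions are fast, by property \ref{pr:div}
with $b_j=d_j$. Lastly, the dimensions of the two spaces of $Q_c$ differ by
$\mu+1$. Hence all the $\mu+1$ integers $d_k'$ are nonnegative, and one singular
block has been added.
\end{proof}

\subsection{Rank one updates}

A pencil of rank one has the form $(xu_E-u_F)v^T$, with constant vectors
$u_E,u_F,v$, or is the transpose of such a pencil. By transposition we only need
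to consider the first kind.

\begin{theo}\label{th:rankone}
Let $\Kr$ be a Kronecker form of size $n$ over a large field. The Kronecker form
$$\Kr'=\beta\,\big(\Kr+(xu_E-u_F)v^T\big)\,\alpha$$
and linear programs for the bijections $\alpha$ and $\beta$ are computed
deterministically in $\SO(n\nu^{\omega-2})$ operations, hence in
$\SO(n^{\omega/2})$. The lengths of the programs satisfy the same bound.
\end{theo}

\begin{proof}
Start from the Kronecker form $\Kr\oplus L_1$, whose spaces are $\X\oplus K$ and
$\Y\oplus R_1$. Apply theorem \ref{th:row} to the vector $(u_E,-1)$, then to the
image of $(u_F,-x)$. The space $\Y$ is a complement of the span of these two
vectors. The result is thus a Kronecker form of the pencil
$\X\oplus K\to\Y$ given by
$$(\xi,\zeta)\mapsto E\xi+\zeta u_E,\qquad(\xi,\zeta)\mapsto F\xi+\zeta u_F .$$
Now restrict it to the hyperplane $\zeta=v^T\xi$, by the transpose of theorem
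\ref{th:row}. If $(\alpha_i,\beta_i)$ are the maps of the three steps, take for
$\beta$ the restriction of $\beta_3\beta_2\beta_1$ to $\Y$, and for $\alpha$ the
component of $\alpha_1\alpha_2\alpha_3$ in $\X$. The number of singular blocks
has only varied by a constant.
\end{proof}

The exponent $\omega/2$ comes from the problem itself. Read the rows of a
$k\times k$ matrix $S$ as polynomials $p_1,\dots,p_k\in R_{k-1}$. Take $k$
blocks $L_{k-1}$ and one zero column, a Kronecker form of size $n=k^2$, and
replace this column with the constant vector $(p_1,\dots,p_k)$. The left kernel
then has no nonzero vector of degree less than $k-1$. Its vectors of degree
$k-1$ correspond to the $K$-linear relations between the $p_i$. Exactly
$k-\operatorname{rank}S$ blocks $L_{k-1}$ therefore remain. An update of the
invariants in $\GO(n^\tau)$ would give the rank of $S$ in $\GO(k^{2\tau})$.

\subsection{Entry updates}

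We combine theorem \ref{th:rankone} with the scheme that Sankowski \cite{San}
uses for the dynamic matrix inverse. The transformations are kept as unevaluated
products, and are recomputed from time to time. Algorithm \ref{alg:kron}
processes one update.

\begin{algorithm}[htbp]
\caption{\texttt{KroneckerUpdate}}\label{alg:kron}
\begin{algorithmic}[1]
\REQUIRE{a Kronecker form $\Kr=\beta_t\cdots\beta_0P\alpha_0\cdots\alpha_t$,
where $\alpha_0,\beta_0$ are dense matrices and the other factors are programs;
an update $(xu_E-u_F)v^T$ of $P$}
\ENSURE{the same data for the new pencil, with $t+1$ in place of $t$}
\STATE $\hat u_E=\beta_t\cdots\beta_0u_E$, \ $\hat u_F=\beta_t\cdots\beta_0u_F$
\STATE $\hat v=\alpha_t^T\cdots\alpha_0^Tv$
\STATE obtain $(\Kr,\alpha_{t+1},\beta_{t+1})$ from
$\Kr+(x\hat u_E-\hat u_F)\hat v^T$ by theorem \ref{th:rankone}
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:main}
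Let $K$ be large or finite, and let $P$ be any pencil over $K$ with at most $n$
rows and columns. After a preprocessing in $\SO(n^\omega)$, all the Kronecker
invariants of $P$ can be maintained deterministically, with a worst case cost
per update of
\begin{enumerate}
\item $\SO(n^{3\omega/4})$, hence $\GO(n^{1.78})$, along a sequence of entry
updates;
\item $\GO(n^2)$ along a sequence of rank one updates.
\end{enumerate}
\end{theo}

\begin{proof}
Pad $P$ with zeros to make it $n\times n$. This adds a known number of blocks
$L_0$ and $L_0^T$. If $K$ is finite but not large, work in an extension of
degree $\GO(\log n)$, found by exhaustive search in $\SO(n^2)$. The invariants
are unchanged. Property \ref{pr:static} gives the initial data.

For an entry update, $\beta_0u_E$ and $\beta_0u_F$ are multiples of a column of
$\beta_0$, and $v^T\alpha_0$ is a row of $\alpha_0$. Algorithm \ref{alg:kron}
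then costs $\SO((t+1)n^{\omega/2})$. For a rank one update it costs $\GO(n^2)$
more.

Let $\tau=\lceil n^{\omega/4}\rceil$ and group the updates in phases of length
$2\tau$. We keep a copy of the pencil as it was at the start of the phase.
During the first $\tau$ updates, property \ref{pr:static} is run on this copy,
with $\SO(n^\omega/\tau)$ operations at each update. During the last $\tau$
updates, those of the whole phase are replayed, two at a time, on the new data
and on the copy. The new data are then up to date and replace the old ones. Thus
$t\le4\tau$ at all times, and an entry update costs
$$\SO\big(\tau n^{\omega/2}+n^\omega/\tau\big)=\SO(n^{3\omega/4}).$$
With $\omega<2.372$ this is $\GO(n^{1.78})$, which also gives the second bound.
\end{proof}

\begin{cor}\label{cor:sys}
Let $(A,B,C,D)$ be a system with $n$ states and $\GO(n)$ inputs and outputs,
over a large or finite field. Within the bounds of theorem \ref{th:main}, one
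can maintain under updates of the four matrices:
\begin{enumerate}
\item the dimension of the controllable subspace, the controllability indices,
and the invariant factors of the uncontrollable part;
\item their counterparts for observability;
\item the normal rank of the transfer matrix, the orders of its zeros at
infinity, and the invariant polynomials of the system pencil, whose roots are
the invariant zeros.
\end{enumerate}
\end{cor}

\begin{proof}
These are read from the Kronecker invariants of the pencils
$$\begin{bmatrix}xI-A&-B\end{bmatrix},\qquad
\begin{bmatrix}xI-A\\C\end{bmatrix},\qquad
\begin{bmatrix}xI-A&-B\\C&D\end{bmatrix},$$
see \cite{Kai,VD}. For the first one, the nonzero $e_i$ are the controllability
indices, their sum is the dimension of the controllable subspace, and the $f_i$
are the invariant factors of the uncontrollable part.
\end{proof}

The first item is to be compared with the $\GO(n^\omega\log\log n)$ operations
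of a new Kalman form. We do not know whether the exponent $3\omega/4$ is
optimal.

\section{Update of the Kalman form}\label{sec:kalman}

Let $A$ be $n\times n$ and $B$ be $n\times m$. The controllable subspace $W$ is
the smallest $A$-invariant subspace containing the columns of $B$; let $r$ be
its dimension. A Kalman form is given by an invertible matrix $T$ whose first
$r$ columns span $W$, together with
\begin{equation}\label{eq:kalman}
T^{-1}AT=\begin{bmatrix}H&X\\0&Y\end{bmatrix},\qquad
T^{-1}B=\begin{bmatrix}B_1\\0\end{bmatrix}.
\end{equation}
We now want these matrices explicitly after each update. Applying the programs
of theorem \ref{th:rankone} to $n$ vectors would cost $\SO(n^{1+\omega/2})$. To
reach $\SO(n^2)$, we remove the singular blocks by a feedback that joins the
Krylov chains into one.

\subsection{From several inputs to one}

For any matrix $\Phi$, the space $W$ is also the smallest subspace that contains
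the columns of $B$ and is invariant under $G=A+B\Phi$. We maintain $\Phi$ and a
vector $b=Bg$ such that
\begin{equation}\label{eq:inv}
W=K[G]\,b .
\end{equation}
Their existence is the lemma of Heymann \cite{Hey}, whose elementary step is as
follows.

\begin{prop}\label{pr:hey}
Let $K[G]b$ have dimension $d\ge1$. Let $\varphi$ be a row vector with
$\varphi G^ib=0$ for $i<d-1$ and $\varphi G^{d-1}b=1$. Then for every vector $c$,
$$K[G+c\varphi]\,b=K[G]\,b+K[G]\,c .$$
\end{prop}

\begin{proof}
The first iterates of $b$ under $G+c\varphi$ are $b,\dots,G^{d-1}b$ and
$G^db+c$, so the left-hand side contains $c$. A subspace containing $c$ is
invariant under $G$ if and only if it is invariant under $G+c\varphi$.
\end{proof}

After an update, only a logarithmic number of such steps will be needed, thanks
to the next property.

\begin{prop}\label{pr:gcd}
Let $f\ne0$ and $p_1,\dots,p_m$ belong to $R_n$. In $\SO(mn)$ operations one
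finds $\GO(\log n)$ combinations of the $p_j$, with coefficients in $\{0,1\}$,
that generate the same ideal of $R/(f)$ as all the $p_j$.
\end{prop}

\begin{proof}
Dividing by their gcd, assume that $f,p_1,\dots,p_m$ are coprime. Write
$f=f^{(1)}\cdots f^{(m)}$, where $f^{(j)}$ collects the powers of the primes for
which $p_j$ is the last nondivisible polynomial. These factors are obtained for
$j=m,\dots,1$, by extracting from what remains of $f$ its largest divisor
coprime to $p_j$.

Build a sum $p=\sum\varepsilon_jp_j$ term by term. For each prime factor of
$f^{(j)}$, at least one of the two values of $\varepsilon_j$ makes the $j$th
partial sum nondivisible by it. We can therefore choose $\varepsilon_j$ so that
the largest divisor of $f^{(j)}$ coprime to this sum has at least half the
degree of $f^{(j)}$. The later terms vanish modulo these primes. Hence
$\deg\gcd(p,f)\le\frac12\deg f$. Keep $p$, replace $f$ with $\gcd(p,f)$, and
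repeat until $f$ is constant. Each round costs $\SO(mn)$.
\end{proof}

\subsection{The quadratic algorithm}

Besides $A$, $B$, $\Phi$ and $g$, we store a matrix $J$ such that $JGJ^{-1}$ is
in Frobenius form, and the matrices $J^{-1}$, $JAJ^{-1}$ and $JB$. Thus $J$
identifies $K^n$, under the action of $G$, with a module $M$.

These data can be refreshed in $\SO(n^2)$ after a rank one change of $G$.
Indeed, apply theorem \ref{th:rankone} to $xI-JGJ^{-1}$, with $u_E=0$. Here
$\nu=1$, so the programs have length $\SO(n)$. Both Kronecker forms have $E=I$,
so $\alpha=\beta^{-1}$. We replace $J$ with $\beta J$, and the four matrices are
transformed by $\GO(n+m)$ applications of $\beta$ and $\alpha^T$.

\begin{algorithm}[htbp]
\caption{\texttt{KalmanUpdate}}\label{alg:kalman}
\begin{algorithmic}[1]
\REQUIRE{the data above, satisfying (\ref{eq:inv}); vectors $u$, $v$, $v'$}
\ENSURE{the same data and the form (\ref{eq:kalman}) for $(A+uv^T,B+uv'^T)$}
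\STATE update $A$, $B$, $JAJ^{-1}$, $JB$ and $b=Bg$
\STATE refresh the data for $G\leftarrow G+u(v^T+v'^T\Phi)$
\STATE compute the minimal polynomial $f$ of $u$ modulo $K[G]b$, and polynomials
$p_j$ such that column $j$ of $B$ equals $p_j(G)u$ modulo $K[G]b$
\STATE let $g_1,\dots,g_\ell\in\{0,1\}^m$ be the combinations of property
\ref{pr:gcd}
\FOR{$k=1,\dots,\ell$}
 \IF{$b=0$}
  \STATE $g\leftarrow g_k$, \ $b\leftarrow Bg_k$
 \ELSE
  \STATE compute $\varphi$ as in property \ref{pr:hey}
  \STATE $\Phi\leftarrow\Phi+g_k\varphi$; refresh the data for
  $G\leftarrow G+Bg_k\varphi$
 \ENDIF
\ENDFOR
\STATE compute $\Theta=(\eta,\pi)$ for $Jb\in M$ by property \ref{pr:quot}
\STATE return $T=J^{-1}\Theta^{-1}$, \ $T^{-1}=\Theta J$, \
$\Theta(JAJ^{-1})\Theta^{-1}$ and $\Theta(JB)$
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:kalman}
Let $K$ be large and $m=\GO(n)$. After a preprocessing in $\SO(n^\omega)$, the
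integer $r$ and the matrices $T$, $T^{-1}$, $H$, $X$, $Y$, $B_1$ of
(\ref{eq:kalman}), with $Y$ in Frobenius form, are maintained deterministically
in $\SO(n^2)$ operations per rank one update of $[A\ B]$, in the worst case.
\end{theo}

\begin{proof}
For the preprocessing, compute the compressed Krylov matrix of $B$ and complete
it into a basis, in $\GO(n^\omega\log n)$ \cite{PRV}. It consists of chains of
iterates of some columns $j_1,j_2,\dots$ of $B$, and the first $k$ chains span
an $A$-invariant subspace for every $k$. Let $\Phi$ send the last vector of the
$k$th chain to the unit vector of index $j_{k+1}$, whenever there is a next
chain, and all other basis vectors to zero. Let $g$ be the unit vector of index
$j_1$, or $g=0$ if $B=0$. By induction $K[G]b$ contains each chain, so
(\ref{eq:inv}) holds. The matrix $J$ is given by \cite{Sto01}.

Consider an update, and let $G,b,B,W$ denote the values after step 2. The space
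$W^+=K[G]b+K[G]u$ contains $u$. It is therefore invariant under the former $G$
and contains the former $b$. By (\ref{eq:inv}) it contains the columns of the
former $B$, hence those of the new one. Consequently
$$K[G]b\subset W\subset W^+,\qquad W^+/K[G]b\simeq R/(f).$$
So the $p_j$ exist, and they generate the ideal corresponding to $W/K[G]b$. To
compute them, apply property \ref{pr:quot} to $Jb$, which gives a map $\pi$, and
then to $\pi(Ju)$, which gives $f$ and a map $\eta$. The $p_j$ are the images of
the columns of $JB$ under $\eta\pi$.

By property \ref{pr:gcd}, $W$ is the smallest $G$-invariant subspace containing
$b,Bg_1,\dots,Bg_\ell$. The feedbacks added in the first $k$ turns of the loop
do not change the invariant subspaces that contain $Bg_1,\dots,Bg_k$. By
property \ref{pr:hey} and induction, the Krylov space of $b$ after $k$ turns is
thus the smallest invariant subspace containing the initial $b$ and
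$Bg_1,\dots,Bg_k$. This restores (\ref{eq:inv}). In step 9, one takes for
$\varphi(z)$ the coefficient of $x^{d-1}$ in $\eta(Jz)$, where $\eta$ is given
by property \ref{pr:quot} for $Jb$.

The first $r$ columns of $T$ are then $b,Gb,\dots,G^{r-1}b$, a basis of $W$. The
matrices $A$ and $G$ induce the same map on $K^n/W$, so $Y$ is the Frobenius
matrix of the quotient module. Each step costs $\SO(n^2)$ and the loop has
$\GO(\log n)$ turns.
\end{proof}

\end{document}
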